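\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\Dist}{\operatorname{Dist}}

\title{A SHORT CONVERGENCE PROOF FOR\\ BAYESIAN STOCHASTIC GRADIENT DESCENT\\
WITH STREAMING INPUT DATA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian stochastic gradient descent learns a distributional parameter from
streaming data while it optimizes a decision that influences those data. Liu,
Lin, and Zhou state that its iterates converge weakly to solutions of the
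projected gradient ODE of the true problem. We give a short, self-contained
proof. One supermartingale shows that the posterior is consistent. One
inequality for squared distances then gives tightness, the limiting ODE, and
convergence to its limit set, so no theorem on stochastic approximation is
needed. The printed statement is false when read literally. We make explicit
two conditions that the original proof uses, and we show by counterexamples
what fails otherwise. The same inequality gives almost sure convergence for
decision-independent data.
\end{abstract}

\noindent\textbf{Key words.} posterior consistency, Hellinger distance,
projected stochastic gradient descent, decision-dependent uncertainty, ODE
method

\smallskip
\noindent\textbf{AMS subject classifications.} 90C15, 62L20

\section{Introduction}

The distribution that drives a stochastic program usually has to be learned
from data. A Bayesian decision maker can do so by averaging the objective over
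a posterior distribution \cite{WZZ,SZL}. When data arrive over time, learning
and optimization have to be interleaved. The two become coupled if the decision
changes the law of the next observation, as a price changes demand.

Liu, Lin, and Zhou \cite{LLZ} proposed Bayesian stochastic gradient descent
(Bayesian-SGD) for this setting. Their central result,
\cite[Theorem 3.21]{LLZ}, says that with decision-dependent data the iterates
asymptotically follow the projected gradient ordinary differential equation
(ODE) of the true objective. Their proof first shows that the Kullback--Leibler
errors of the predictive densities are summable. It then obtains posterior
consistency by extracting subsequences in an infinite-dimensional simplex and
using linear independence of the densities. Two bias terms are estimated
separately. Finally, the passage to the ODE is delegated to a weak convergence
theorem of Kushner and Yin \cite[Theorem 7.2.1]{KY}.

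Later work studies posterior consistency in related control problems
\cite{LLZZ,MSZ}, but we know of no other proof of this theorem. The last step
of the original proof carries real work. For the almost sure counterpart
\cite[Theorem 5.2.1]{KY}, Borowski and Miasojedow \cite{BM} point out a gap
concerning equicontinuity of the iterates and of the accumulated projection
terms. They close it for hyperrectangles, under pathwise conditions on the
noise. Our argument uses the martingale structure of the noise, never forms the
projection terms, and applies to every compact convex set.

The ideas that we combine are classical. Taking square roots of likelihood
ratios goes back to Kakutani \cite{Kak}. Walker \cite{Wal} uses it for Bayesian
consistency, and \cite[Theorem 5.1]{Bal} is a recent version for adaptive
sampling. Describing a constrained flow by inequalities for squared distances
is B\'enilan's notion of an integral solution \cite{Ben}. Comparing shifted
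paths with the set of all solutions follows Bena\"im, Hofbauer, and Sorin
\cite{BHS}, and truncating uniformly integrable noise is standard \cite{KY}.

This paper makes three contributions. First, we replace the consistency and
bias analysis of \cite{LLZ} by two short lemmas. Second, we replace the appeal
to \cite{KY} by summing the usual one-step inequality of projected SGD. As in
\cite{LLZ}, the parameter set may be countably infinite, the steps need not be
square summable, the gradient estimator need not have a variance, and the
objective need only be $C^1$. Third, we show that the printed statement needs
repair, and we specify the repairs in Remark~\ref{rem:compare}. The
finite-time rates of \cite{LLZ} are not treated here.

Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:conv} proves
convergence. Section~\ref{sec:ex} contains the counterexamples, which the proof
does not use, and Section~\ref{sec:concl} concludes. The three lemmas are
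proved in the appendices.

\section{The Bayesian SGD algorithm with streaming input data}\label{sec:alg}

Let $\X\subset\R^d$ be compact and convex. For $x\in\X$ and $\theta\in\Theta$,
let $f(\cdot;x,\theta)$ be a probability density on $\Xi\subset\R^m$. The
problem is
\begin{equation}
 \min_{x\in\X}\ H(x):=\int_\Xi h(x,\xi)f(\xi;x,\theta^c)\,d\xi ,
\end{equation}
where $H$ is finite and the true parameter $\theta^c\in\Theta$ is unknown. As
in \cite[Theorem 3.21]{LLZ}, each stage has one observation and one gradient
step. Given $x_1\in\X$, a prior $\pi_0$, and deterministic step sizes $a_t$,
stage $t=1,2,\dots$ runs as follows.
\begin{itemize}
\item \emph{Posterior update.} Observe $y_t$, whose conditional density given
the past is $f(\cdot;x_t,\theta^c)$. Set
$\pi_t(\theta)\propto\pi_{t-1}(\theta)f(y_t;x_t,\theta)$.
\item \emph{Decision update.} Put
$\hat f_t(\xi;x)=\E_{\pi_t}[f(\xi;x,\theta)]$, draw
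$\xi_t\sim\hat f_t(\cdot;x_t)$, and set
\begin{equation}\label{eq:alg}
 x_{t+1}=\Proj_\X(x_t-a_tG_t),\qquad
 G_t=\nabla_xh(x_t,\xi_t)
 +h(x_t,\xi_t)\frac{\nabla_x\hat f_t(\xi_t;x_t)}{\hat f_t(\xi_t;x_t)} .
\end{equation}
\end{itemize}
Here $\nabla_x\hat f_t=\E_{\pi_t}[\nabla_xf]$, as in \cite[Appendix E]{LLZ}.
We write $\E_t$ for conditional expectation given everything generated up to
and including $y_t$. This information determines $x_t$ and $\pi_t$. The
Euclidean norm is $|\cdot|$, and $\Delta$ is the diameter of $\X$.

\section{Convergence analysis}\label{sec:conv}

We first show that $G_t$ equals the true gradient up to a martingale difference
and a vanishing remainder. We then show that this forces the iterates to follow
the ODE.

\subsection{The decision-dependent case}

We begin with the posterior distribution.

\begin{assumption}\label{ass:basic}
The set $\Theta$ is countable and $\pi_0(\theta^c)>0$. For all $\xi$ and
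$\theta$, the functions $h(\cdot,\xi)$ and $f(\xi;\cdot,\theta)\ge0$ are $C^1$
on a neighborhood of $\X$.
\end{assumption}

\begin{assumption}[Identifiability]\label{ass:id}
With probability one (w.p.1), for each $\theta\ne\theta^c$ the sequence
$\{x_t\}$ has a cluster point $x'$ at which $f(\cdot;x',\theta)$ and
$f(\cdot;x',\theta^c)$ define different distributions.
\end{assumption}

Since $\X$ is compact, Assumption~\ref{ass:id} holds whenever $\theta^c$ is
identifiable at every $x\in\X$. In particular, it holds if the distributions
are linearly independent at every $x$. Parameters of prior mass zero play no
role, and we discard them.

\begin{lemma}\label{lem:post}
Let Assumptions~\ref{ass:basic} and~\ref{ass:id} hold, and let $\kappa\ge0$
satisfy $\sum_\theta\pi_0(\theta)\kappa(\theta)<\infty$. Then
$\E\sum_{\theta\ne\theta^c}\pi_t(\theta)\kappa(\theta)\to0$. Moreover,
$\pi_t(\theta^c)\to1$ w.p.1.
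\end{lemma}

The proof is in Appendix~\ref{app:post}. Turning to the gradient estimator, put
$u_\theta(x,\xi)=\nabla_x[h(x,\xi)f(\xi;x,\theta)]$.

\begin{assumption}[Domination]\label{ass:dom}
We have $\int\sup_{x\in\X}|u_{\theta^c}(x,\xi)|\,d\xi<\infty$. The numbers
$\kappa(\theta):=\sup_{x\in\X}\int|u_\theta(x,\xi)|\,d\xi$ satisfy
$\sum_\theta\pi_0(\theta)\kappa(\theta)<\infty$.
\end{assumption}

This is the usual condition for differentiating under the integral sign. By
dominated convergence, $H$ has the continuous gradient
$\nabla H(x)=\int u_{\theta^c}(x,\xi)\,d\xi$ on $\X$. Let
$C=\max_\X|\nabla H|$.

\begin{assumption}\label{ass:step}
The steps are positive, $a_t\to0$, and $\sum_ta_t=\infty$.
\end{assumption}

\begin{lemma}\label{lem:grad}
Under Assumptions~\ref{ass:basic}, \ref{ass:id}, \ref{ass:dom},
and~\ref{ass:step}, we can write
\begin{equation}\label{eq:dec}
 G_t=\nabla H(x_t)+M_t+\beta_t ,
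\end{equation}
where $\{M_t\}$ is a martingale difference sequence, $a_t\E|M_t|^2\to0$, and
$\E|\beta_t|\to0$.
\end{lemma}

The proof is in Appendix~\ref{app:grad}. To state the theorem, let
$t_n=1+\sum_{i<n}a_i$. Let $N(s)=n$ for $t_n\le s<t_{n+1}$, and let $N(s)=1$
for $s<1$. The shifted interpolations of the iterates are
$X^n(s)=x_{N(t_n+s)}$ for $s\in\R$. The projected ODE is
\begin{equation}\label{eq:ode}
 \dot Z=-\nabla H(Z)+z,\qquad z\in-\mathcal C(Z),
\end{equation}
where $\mathcal C(x)=\{c:\langle c,x-p\rangle\ge0\ \forall p\in\X\}$ is the
normal cone. The vector $z$ is the shortest one for which $-\nabla H(Z)+z$ lies
in the tangent cone $\{w:\langle c,w\rangle\le0\ \forall c\in\mathcal C(Z)\}$.
A solution is a locally absolutely continuous path in $\X$ that satisfies
\eqref{eq:ode} almost everywhere. The limit set of the ODE is the
$\omega$-limit set of $\X$:
\begin{equation}\label{eq:L}
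 L_\X=\Big\{\lim_{k\to\infty}Z_k(s_k):\ Z_k\text{ solves \eqref{eq:ode} on }
 [0,\infty),\ s_k\to\infty\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:basic}, \ref{ass:id}, \ref{ass:dom},
and~\ref{ass:step} hold.
\begin{enumerate}
\item[(i)] Every subsequence of $\{X^n\}$ has a further subsequence that
converges weakly in the Skorokhod space $\mathcal D^d[0,\infty)$ to a process
whose paths solve \eqref{eq:ode}.
\item[(ii)] There are $\mu_n\to0$ and $T_n\to\infty$ such that
\[
 \mathbb P\Big\{\sup_{0\le s\le T_n}\Dist(X^n(s),L_\X)\ge\mu_n\Big\}\to0 .
\]
In particular, $\Dist(x_n,L_\X)\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:main} is \cite[Theorem 3.21]{LLZ} with the following repairs.
\begin{enumerate}
\item[(a)] In \cite{LLZ}, linear independence is assumed only for almost every
$x$. Under that hypothesis the theorem is false (Section~\ref{ex:one}). The
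original proof applies linear independence at a cluster point of $\{x_t\}$
\cite[Appendix D]{LLZ}. Assumption~\ref{ass:id} asks for less than that.
\item[(b)] Domination is used in \cite[Appendix E]{LLZ}, and bounds uniform in
$\theta$ are used in \cite[Appendices F and G]{LLZ}. Both are presented there
as consequences of smoothness, which they are not. For example,
$h(x,\xi)=x\xi$ with a known Cauchy law meets all the printed hypotheses, yet
$H$ is undefined. We therefore state Assumption~\ref{ass:dom}.
\item[(c)] The printed ODE carries the condition $X(1)=x_1$, which limits of
shifted paths do not inherit. If $h(x,\xi)=x^2$, $\X=[-1,1]$, and $x_1=1$,
every limit is identically zero.
\item[(d)] The set $L_\X$ is described in \cite{LLZ} only in words. It cannot
be narrowed from \eqref{eq:L} to the stationary points, or to the limit points
of individual trajectories (Section~\ref{ex:two}). Remark~\ref{rem:stat} gives
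what is true for stationary points.
\end{enumerate}
We do not need the Lipschitz continuity of $\nabla_xh$ in $\xi$ that is assumed
in \cite{LLZ}.
\end{remark}

The proof measures how far a Borel path $Y:\R\to\X$ is from being a solution by
\begin{equation}\label{eq:defect}
 e_T(Y)=\sup_{\substack{p\in\X\\-T\le s\le s'\le T}}
 \Big\{|Y(s')-p|^2-|Y(s)-p|^2
 +2\int_s^{s'}\!\langle\nabla H(Y(r)),Y(r)-p\rangle\,dr\Big\}.
\end{equation}
Note that $e_T\ge0$. Let $\Sol$ be the set of paths with $e_T=0$ for all $T$.
For paths in $\X$, the norm $\|Y\|=\sup_se^{-|s|}|Y(s)|$ metrizes locally
uniform convergence. Put $\rho(Y)=\inf_{Z\in\Sol}\|Y-Z\|$. The following
deterministic fact is proved in Appendix~\ref{app:ode}.

\begin{lemma}\label{lem:ode}
The set $\Sol$ is compact, and its elements solve \eqref{eq:ode} on $\R$. If
$e_T(Y_n)\to0$ for every positive integer $T$, then $\Sol\neq\emptyset$ and
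$\rho(Y_n)\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $g_t=\nabla H(x_t)$ and fix $p\in\X$. The projection is nonexpansive.
Hence deleting $\beta_t$ from \eqref{eq:dec} moves $x_{t+1}$ by at most
$a_t|\beta_t|$, and changes $|x_{t+1}-p|^2$ by at most $2\Delta a_t|\beta_t|$.
Using nonexpansiveness once more,
$|x_{t+1}-p|^2\le|x_t-p-a_t(g_t+M_t)|^2+2\Delta a_t|\beta_t|$. That is,
\begin{multline*}
 |x_{t+1}-p|^2-|x_t-p|^2+2a_t\langle g_t,x_t-p\rangle\\
 \le a_t^2|g_t+M_t|^2+2\Delta a_t|\beta_t|-2a_t\langle M_t,x_t-p\rangle .
\end{multline*}
The last term equals $2\langle a_tW_t,(p,-1)\rangle$, where
$W_t=(M_t,\langle M_t,x_t\rangle)\in\R^{d+1}$ is a martingale difference that
does not depend on $p$.

Fix $T$, take $n$ with $t_n\ge T+1$, and let
$I_n=\{N(t_n-T),\dots,N(t_n+T)\}$. Then $\min I_n\to\infty$ and
$\sum_{t\in I_n}a_t\le2T+2\sup_ta_t$. Sum the inequality above over
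$N(t_n+s)\le t<N(t_n+s')$. The left side becomes the expression in braces in
\eqref{eq:defect} for $Y=X^n$, except for two incomplete steps in the integral.
These contribute at most $4C\Delta\max_{I_n}a_t$. So there is a constant $c_T$,
independent of $n$, with
\begin{equation}\label{eq:key}
 e_T(X^n)\le c_T\Big[\max_{t\in I_n}a_t
 +\sum_{t\in I_n}a_t\big(a_t|M_t|^2+|\beta_t|\big)
 +\max_{k\in I_n}\Big|\sum_{t\in I_n,\,t\le k}a_tW_t\Big|\Big].
\end{equation}
The first term tends to zero, and by Lemma~\ref{lem:grad} so does the mean of
the second. By Doob's inequality, the second moment of the third is at most
\[
 4\sum_{t\in I_n}a_t^2\,\E|W_t|^2
 =O\Big(\max_{t\in I_n}a_t\E|M_t|^2\Big)\to0 .
\]
Thus every subsequence has a further subsequence along which, w.p.1,
$e_T(X^n)\to0$ for all positive integers $T$. Lemma~\ref{lem:ode} gives
$\rho(X^n)\to0$ in probability, and also in mean because $\rho\le\Delta$. Fix a
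dense sequence in $\Sol$, and let $Z^n$ be its first element within
$\rho(X^n)+1/n$ of $X^n$. Then $Z^n$ is a random element of $\Sol$ and
\[
 \delta_n:=\E\|X^n-Z^n\|\to0 .
\]

(i) Since $\Sol$ is a compact metric space, every subsequence of $\{Z^n\}$ has
a further subsequence that converges in law in $\Sol$. The difference $X^n-Z^n$
tends to zero locally uniformly in probability. Hence $X^n$ has the same weak
limit in $\mathcal D^d[0,\infty)$.

(ii) Each $Z\in\Sol$ takes its values in $L_\X$, because $Z(s)=Z_k(k)$ for the
solutions $Z_k=Z(\cdot+s-k)$. Therefore
$\Dist(X^n(s),L_\X)\le e^{s}\|X^n-Z^n\|$ for $s\ge0$. Take
$\mu_n=(\delta_n+1/n)^{1/3}$ and $T_n=|\log\mu_n|$. For large $n$, Markov's
inequality bounds the probability in (ii) by $\delta_n/\mu_n^2\le\mu_n$.
\end{proof}

\begin{remark}\label{rem:stat}
Every solution satisfies $\langle z,\dot Z\rangle=0$ almost everywhere
(Appendix~\ref{app:ode}), so $\frac d{ds}H(Z)=-|\dot Z|^2$. This has two
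consequences.

First, suppose that $H$ is convex with minimizer $x^*$. Then
$\frac d{ds}|Z-x^*|^2\le-2(H(Z)-H(x^*))$, so
$H(Z(s))-H(x^*)\le\Delta^2/(2s)$. Thus $L_\X$ is the set of optimal solutions.

Second, for general $H$, let $\Lambda=\{x:-\nabla H(x)\in\mathcal C(x)\}$ be
the stationary set and fix $\epsilon>0$. The graph of $\mathcal C$ is closed,
so there is $\gamma>0$ with $|\dot Z|\ge\gamma$ whenever
$\Dist(Z,\Lambda)\ge\epsilon$. A solution therefore spends time at most
$C\Delta/\gamma^2$ in that region. Also
$\E\sup_{[0,T_n]}|X^n-Z^n|\le\mu_n^2$ for large $n$. Hence the fraction of
$[0,T_n]$ that $X^n$ spends within $2\epsilon$ of $\Lambda$ tends to one in
probability.
\end{remark}

\subsection{The decision-independent case}

Inequality \eqref{eq:key} holds path by path, so it also yields the almost sure
result \cite[Theorem 3.7]{LLZ}. Here $f=f(\xi;\theta)$, each stage brings $D$
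independent observations, and $G_t=\nabla_xh(x_t,\xi_t)$.

\begin{assumption}\label{ass:iid}
The set $\Theta\subset\R^l$ is compact and convex with nonempty interior, and
the prior density has a bounded logarithm. The density $f(\xi;\theta)$ is
positive and continuous in $\theta$, and $\sup_\theta|\log f(\cdot;\theta)|$ is
integrable under $\theta^c$. The function $h$ is $C^1$ in $x$, and
$\int|\nabla_xh(x,\xi)|^2f(\xi;\theta)\,d\xi\le\sigma^2$ for all $x$ and
$\theta$.
\end{assumption}

The moment bound is not listed in \cite[Theorem 3.7]{LLZ}, although the result
of \cite{KY} invoked there requires bounded second moments.

\begin{theorem}\label{thm:iid}
Let Assumptions~\ref{ass:step} and~\ref{ass:iid} hold, and let
$\sum_ta_t^2<\infty$. Then, w.p.1, every subsequence of $\{X^n\}$ has a further
subsequence converging locally uniformly to a solution of \eqref{eq:ode}, and
$\Dist(x_n,L_\X)\to0$.
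\end{theorem}

\begin{proof}
We treat the posterior as in \cite{SZL}. The uniform law of large numbers
\cite[Theorem 2]{Jen} concerns a function that is continuous in a parameter
from a compact set and has an integrable envelope. It says that i.i.d.\ sample
means of this function converge uniformly to its expectation w.p.1. Hence the
log-likelihood ratio of $\theta$ to $\theta^c$ is $-Dt\,q(\theta)+o(t)$
uniformly in $\theta$, where
$q(\theta)=D_{KL}(f(\cdot;\theta^c)\,\|\,f(\cdot;\theta))$. The function $q$ is
continuous and $q(\theta^c)=0$, so $\pi_0\{q<\epsilon\}>0$ for all
$\epsilon>0$. It follows that, w.p.1,
\[
 \pi_t\{q>2\epsilon\}\le e^{-\epsilon Dt+o(t)}/\pi_0\{q<\epsilon\}\to0 .
\]

By the moment bound, $\int\nabla_xh(x,\xi)f(\xi;\theta^c)\,d\xi$ is continuous
in $x$ and equals $\nabla H(x)$. In \eqref{eq:dec}, take $M_t=G_t-\E_tG_t$ and
$\beta_t=\E_tG_t-\nabla H(x_t)$. For any two densities we have
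$f_1-f_2=(\sqrt{f_1}+\sqrt{f_2})(\sqrt{f_1}-\sqrt{f_2})$ and
$\int(\sqrt{f_1}-\sqrt{f_2})^2\le D_{KL}(f_1\|f_2)$. The Cauchy--Schwarz
inequality therefore gives $|\beta_t|\le2\sigma\int\sqrt q\,d\pi_t\to0$ w.p.1.
Since $\E|M_t|^2\le\sigma^2$, the series $\sum a_t^2|M_t|^2$ and $\sum a_tW_t$
converge w.p.1. So the right side of \eqref{eq:key} tends to zero w.p.1, and
Lemma~\ref{lem:ode} gives $\rho(X^n)\to0$ w.p.1. Both claims follow, because
$\Sol$ is compact and its elements take their values in $L_\X$.
\end{proof}

\section{Counterexamples}\label{sec:ex}

Both examples satisfy all the printed hypotheses of \cite[Theorem 3.21]{LLZ}.
In both, $\Xi$ is bounded, and $h$, $f$, and their gradients are bounded on
$\X\times\Xi$.

\subsection{An uninformative decision}\label{ex:one}

Let $\X=[-\frac12,\frac12]$, $\Xi=[-1,1]$, $\Theta=\{-1,1\}$, and $\theta^c=1$.
Take the uniform prior and
\[
 f(\xi;x,\theta)=\tfrac12(1+\theta x\xi),\qquad h(x,\xi)=\xi,\qquad x_1=0 .
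\]
The two densities are linearly independent for every $x\ne0$. Data collected at
$x=0$ leave the posterior uniform, so $\hat f_t\equiv\frac12$ and $G_t=0$. By
induction, $x_t=0$ for all $t$. However, $H(x)=x/3$. The zero path does not
solve \eqref{eq:ode}, and $L_\X=\{-\frac12\}$. Thus posterior consistency and
both parts of the theorem fail. This is the incomplete learning phenomenon
known from dynamic pricing \cite{HKZ}.

\subsection{The limit set cannot be narrowed}\label{ex:two}

Let $\Theta=\{\theta^c\}$, let $\xi$ be uniform on $[-1,3]$, and let
$x=(u,v)\in\X=[0,1]^2$ with $x_1=(1,1)$. Put
\[
 h(x,\xi)=\tfrac12v^2-\tfrac23\,\xi\,|u|^{3/2}-u\,\psi(v).
\]
We construct steps $a_t\le\frac12$ and a $C^1$ function $\psi\ge0$ with
$\psi'(v_t)=0$ for all $t$. The iteration is then
\[
 v_{t+1}=(1-a_t)v_t,\qquad
 u_{t+1}=\Proj_{[0,1]}\big(u_t+a_t\xi_t\sqrt{u_t}+a_t\psi(v_t)\big).
\]
The sequence $v_t$ is deterministic and strictly decreasing, so it serves as a
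clock. For $k=2,3,\dots$ we append three phases, with $\psi(v_t)=0$ in the
first and third.
\begin{enumerate}
\item Use the step $1/k$. The state $u=0$ is absorbing. A sample
$\xi_t\le-\frac12$ either sends $u$ to $0$ or lowers $\sqrt u$ by at least
$1/(4k)$, so $4k$ such samples in a row force $u=0$. Continue for a
deterministic number of steps, at least $k$, after which $u=0$ with probability
at least $\frac34$.
\item Take one more step of size $1/k$, say at time $t$. Give $\psi$ a
nonnegative bump that is supported in $(v_{t+1},v_{t-1})$, has $C^1$ norm at
most $2^{-k}$, and attains its maximum $\eta_k>0$ at $v_t$. Now
$u=\eta_k/k\le\frac18$ with probability at least $\frac34$.
\item Take $J$ steps of size $a=(1-2\sqrt{\eta_k/k})/J$. While $u$ lies in a
fixed compact subinterval of $(0,1)$, each step changes $\sqrt u$ by
$a\xi_t/2+O(a^2)$. Since $\E\xi_t=1$, Kolmogorov's inequality shows that the
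path of $\sqrt u$ started from $\sqrt{\eta_k/k}$ approaches the straight line
ending at $\frac12$, uniformly in probability as $J\to\infty$. Choose $J\ge k$
so that the phase ends with $u\in[\frac18,\frac12]$ with probability at least
$\frac12$.
\end{enumerate}
The bumps sum to a $C^1$ function, $a_t\to0$, and $\sum a_t=\infty$. For
$0<u<1$, the ODE has $\dot u=\sqrt u+\psi(v)\geq\sqrt u$. Hence all stationary
points, and all limit points of individual trajectories, have $u\in\{0,1\}$.
Yet for infinitely many $t$, with probability at least $\frac12$, the iterate
$x_t$ is at distance at least $\frac18$ from all of them.

\section{Conclusions}\label{sec:concl}

Convergence of Bayesian-SGD reduces to two elementary facts. The square root of
the likelihood ratio of a wrong parameter shrinks in conditional mean at every
informative decision. The one-step inequality of projected SGD, once summed, is
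already an integral form of the projected ODE. The counterexamples show that
uninformative decisions and slowly vanishing steps limit what can be concluded.
A natural next question is how little exploration must be added to the
algorithm to make identifiability at almost every decision sufficient.

\appendix

\section{Proof of Lemma~\ref{lem:post}}\label{app:post}

\begin{proof}
Define the likelihood ratio and the squared Hellinger distance
\[
 \ell_t(\theta)=\prod_{i\le t}\frac{f(y_i;x_i,\theta)}{f(y_i;x_i,\theta^c)},
 \qquad
 d_\theta(x)=\frac12\int\Big(\sqrt{f(\xi;x,\theta)}
 -\sqrt{f(\xi;x,\theta^c)}\Big)^2d\xi .
\]
Given the history before $y_t$, the $t$th factor of $\ell_t(\theta)$ has mean at
most one. Its square root has mean $1-d_\theta(x_t)\le e^{-d_\theta(x_t)}$.
Hence $\ell_t(\theta)$ and
\[
 V_t=\sqrt{\ell_t(\theta)}\,\exp\Big(\sum_{i\le t}d_\theta(x_i)\Big)
\]
are nonnegative supermartingales. In particular, $\sup_tV_t<\infty$ w.p.1.

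Let $\theta\ne\theta^c$. By Fatou's lemma, $d_\theta$ is lower semicontinuous,
so Assumption~\ref{ass:id} gives $\sum_id_\theta(x_i)=\infty$ w.p.1. Therefore
$\ell_t(\theta)\to0$ w.p.1. By Bayes' rule,
$\pi_t(\theta)\le\min\{1,\pi_0(\theta)\ell_t(\theta)/\pi_0(\theta^c)\}$. Thus
$\E\pi_t(\theta)$ tends to zero and never exceeds
$\pi_0(\theta)/\pi_0(\theta^c)$. Dominated convergence in $\theta$ proves the
first claim.

Taking $\kappa\equiv1$ shows that $\pi_t(\theta^c)\to1$ in mean. The
convergence also holds w.p.1, because
$\pi_0(\theta^c)/\pi_t(\theta^c)=\sum_\theta\pi_0(\theta)\ell_t(\theta)$ is a
nonnegative supermartingale.
\end{proof}

\section{Proof of Lemma~\ref{lem:grad}}\label{app:grad}

\begin{proof}
Let
$b_t=\sum_{\theta\ne\theta^c}\pi_t(\theta)(\kappa(\theta)+\kappa(\theta^c))$.
Lemma~\ref{lem:post} gives $\E b_t\to0$. A zero of $f(\xi;\cdot,\theta)$ in
$\X$ is a local minimum, so $u_\theta$ vanishes wherever $f$ does. Since
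$G_t=\sum_\theta\pi_t(\theta)u_\theta(x_t,\xi_t)/\hat f_t(\xi_t;x_t)$, we get
$\E_tG_t=\sum_\theta\pi_t(\theta)\int u_\theta(x_t,\xi)\,d\xi$. Hence
\[
 |\E_tG_t-\nabla H(x_t)|\le b_t .
\]
For $\lambda>0$, convexity of the positive part gives
\[
 \E_t(|G_t|-\lambda)^+
 \le\sum_\theta\pi_t(\theta)\int\big(|u_\theta(x_t,\xi)|
 -\lambda f(\xi;x_t,\theta)\big)^+d\xi
 \le\varphi_\lambda(x_t)+b_t ,
\]
where
$\varphi_\lambda(x)=\int(|u_{\theta^c}(x,\xi)|-\lambda f(\xi;x,\theta^c))^+d\xi$.
By dominated convergence, $\varphi_\lambda$ is continuous and decreases
pointwise to zero as $\lambda\to\infty$. By Dini's theorem,
$\max_\X\varphi_\lambda\to0$.

Let $\bar G_t$ be the projection of $G_t$ onto the ball of radius
$\lambda_t=a_t^{-1/4}$ about the origin, so that
$|G_t-\bar G_t|=(|G_t|-\lambda_t)^+$. Set $M_t=\bar G_t-\E_t\bar G_t$. Then
$a_t|M_t|^2\le4\sqrt{a_t}\to0$. The remainder is
\[
 \beta_t=(G_t-\bar G_t)-\E_t(G_t-\bar G_t)+\big(\E_tG_t-\nabla H(x_t)\big),
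\]
and so $\E|\beta_t|\le2\max_\X\varphi_{\lambda_t}+3\E b_t\to0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ode}}\label{app:ode}

\begin{proof}
Taking $p=Y(s)$ in \eqref{eq:defect} gives, for $-T\le s\le s'\le T$,
\begin{equation}\label{eq:mod}
 |Y(s')-Y(s)|^2\le2C\int_s^{s'}|Y(r)-Y(s)|\,dr+e_T(Y)
 \le2C\Delta(s'-s)+e_T(Y).
\end{equation}
Suppose that $e_T(Y_n)\to0$ for all $T$. Any subsequence has a further
subsequence that converges at every rational time. By \eqref{eq:mod}, the
latter is uniformly Cauchy on bounded intervals. Passing to the limit in
\eqref{eq:defect} for fixed $p,s,s'$ shows that its limit lies in $\Sol$. This
proves that $\Sol\neq\emptyset$ and $\rho(Y_n)\to0$. Applied to sequences in
$\Sol$, it also proves compactness.

Now let $Z\in\Sol$. By \eqref{eq:mod}, the number
$A=\sup_{s\le r\le s'}|Z(r)-Z(s)|$ satisfies $A^2\le2CA(s'-s)$. So $Z$ is
Lipschitz. At a point $s$ of differentiability, divide the expression in braces
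in \eqref{eq:defect} by $s'-s$ and let $s'\downarrow s$. This gives
$\langle\dot Z+\nabla H(Z),Z-p\rangle\le0$ for all $p\in\X$. In other words,
$z:=\dot Z+\nabla H(Z)\in-\mathcal C(Z)$.

It remains to check that $z$ is shortest. For $c\in\mathcal C(Z(s))$, the
function $r\mapsto\langle c,Z(r)\rangle$ is maximal at $s$, so
$\langle c,\dot Z(s)\rangle=0$. Thus $\dot Z$ is in the tangent cone and
$\langle z,\dot Z\rangle=0$. If $-\nabla H(Z)+z'=\dot Z-z+z'$ is also in the
tangent cone, pairing it with $-z\in\mathcal C(Z)$ gives
$|z|^2\le\langle z,z'\rangle$. Hence $|z|\le|z'|$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Bal} A.~Balsubramani, \emph{Instance-dependent sequential limits as an
exact information ledger}, arXiv:2610.42133, 2026.

\bibitem{BHS} M.~Bena\"im, J.~Hofbauer, and S.~Sorin, \emph{Stochastic
approximations and differential inclusions}, SIAM J. Control Optim., 44 (2005),
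pp.~328--348.

\bibitem{Ben} P.~B\'enilan, \emph{\'Equations d'\'evolution dans un espace de
Banach quelconque et applications}, Th\`ese d'\'Etat, Orsay, 1972.

\bibitem{BM} M.~Borowski and B.~Miasojedow, \emph{Convergence of projected
stochastic approximation algorithm}, arXiv:2501.08256, 2025.

\bibitem{HKZ} J.~M. Harrison, N.~B. Keskin, and A.~Zeevi, \emph{Bayesian
dynamic pricing policies: Learning and earning under a binary prior
distribution}, Management Sci., 58 (2012), pp.~570--586.

\bibitem{Jen} R.~I. Jennrich, \emph{Asymptotic properties of non-linear least
squares estimators}, Ann. Math. Statist., 40 (1969), pp.~633--643.

\bibitem{Kak} S.~Kakutani, \emph{On equivalence of infinite product measures},
Ann. of Math., 49 (1948), pp.~214--224.

\bibitem{KY} H.~J. Kushner and G.~G. Yin, \emph{Stochastic Approximation and
Recursive Algorithms and Applications}, 2nd ed., Springer, New York, 2003.

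\bibitem{LLZZ} Y.~Li, Y.~Lin, E.~Zhou, and F.~Zhang, \emph{Bayesian risk-averse
model predictive control with consistency and stability guarantees},
arXiv:2511.21871, 2025.

\bibitem{LLZ} T.~Liu, Y.~Lin, and E.~Zhou, \emph{Bayesian stochastic gradient
descent for stochastic optimization with streaming input data},
arXiv:2202.07581, 2022.

\bibitem{MSZ} J.~Milz, A.~Shapiro, and E.~Zhou, \emph{Stochastic optimal
control with side information and Bayesian learning}, arXiv:2602.22047, 2026.

\bibitem{SZL} A.~Shapiro, E.~Zhou, and Y.~Lin, \emph{Bayesian distributionally
robust optimization}, SIAM J. Optim., 33 (2023), pp.~1279--1304.

\bibitem{Wal} S.~Walker, \emph{New approaches to Bayesian consistency}, Ann.
Statist., 32 (2004), pp.~2028--2043.

\bibitem{WZZ} D.~Wu, H.~Zhu, and E.~Zhou, \emph{A Bayesian risk approach to
data-driven stochastic optimization: Formulations and asymptotics}, SIAM J.
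Optim., 28 (2018), pp.~1588--1612.

\end{thebibliography}
\end{document}
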